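# How Much Data Does Choosing a LoRA Rank Need? Sharp Sample Complexity of Rank–Error Curves for Transformer Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank–error curve of an attention head records the smallest Kullback–Leibler (KL) error attainable by a rank-$r$ low-rank adaptation (LoRA) update. Existing bounds on this curve take the dense target update as input. We determine how many labelled attention rows are needed to estimate the curve when the target is unknown. The head has width $p$, hidden dimension $d$, conditionally Gaussian keys, and bounded score variance.

Training a rank-$r$ adapter requires order $rd$ rows. When keys and queries are independent, estimating its best possible error to accuracy $\epsilon$ takes $\Theta\big(r\sqrt{pd}/(\epsilon^2\log^2 r)\big)$ rows, and a polynomial-time estimator attains this rate. Under dependence, $O(r\sqrt{pd})$ rows still suffice at fixed accuracy, but arbitrarily weak dependence can remove the logarithmic saving. The whole curve costs $\Theta(p^{3/2}d^{1/2}/\log^2p)$ rows under independence and $\Theta(p^{3/2}d^{1/2})$ under dependence, whereas learning the target costs $\Theta(pd)$.

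## 1 Introduction

The rank of a LoRA adapter (Hu et al., 2022) is usually fixed before training. Anonymous (2026) formalize what is at stake in this choice through $\mathcal E_r$, the least attention KL that a rank-$r$ query update can reach, and bound it by a task-weighted spectral tail of the target update. Evaluating their bounds requires a learned target. They identify rank selection with an unknown target, and finite-sample guarantees, as the missing steps.

We therefore ask whether one can learn how much rank a task needs from less data than it takes to train the adapter. A rank sweep cannot do this. If a trained adapter performs badly, the sweep does not reveal whether it lacked rank or data.

We show that the rank requirement can be measured at sample sizes where every training procedure fails. We also find the sample size at which measuring it becomes impossible.

**Results and contributions.** Section 2 defines the model and reduces $\mathcal E_r$ to a functional of a mean gradient. The results are then as follows.

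1. For independent keys and queries, Theorem 3.1 gives matching upper and lower bounds on the estimation error. The resulting sample complexity is $\Theta\big(r\sqrt{pd}/(\epsilon^2\log^2r)\big)$. At fixed accuracy, this is below the cost of training by a factor of order $\sqrt{d/p}\,\log^2r$.
2. With fewer rows, rank selection fails in a strong sense. By Theorem 3.3, no test can tell a task that rank $r$ nearly solves from a task on which rank $100r$ is nearly useless.
3. The estimator behind these results applies to any sub-exponential matrix-valued gradient (Theorem 4.1). It needs no spectral gap and no small operator norm.
4. Theorems 5.1 and 5.2 treat dependent keys and queries. The factor $\sqrt{d/p}$ survives dependence, and the factor $\log^2r$ does not. Corollary 5.3 gives the exact order of the cost of the whole curve in both cases.

**Positioning relative to prior work.** Known LoRA sample complexities concern fitting the adapter (Arunan, 2026). The closest statistical result is due to Thépaut & Verzelen (2021), who estimate the singular values of a matrix observed in additive noise. The scale $\sqrt{pd}$ and a logarithmic gain from polynomial approximation both appear there. The new elements here are a rate governed by the queried rank, a matching lower bound for softmax labels, and the dependent case, in which $\mathcal E_r$ is not a spectral tail. Section 6 gives further comparisons.

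## 2 Problem Formulation

Let $p\le d$. The *context* of an attention row consists of a hidden state $h\in\mathbb R^d$ and a $p\times p$ key covariance $G$. Their joint law is the *design*. Given the context, the keys $k_1,\dots,k_n$ are independent $N(0,G)$ vectors and form the rows of $K$. The attention scale is absorbed into $G$.

For a pretrained query matrix $W_0$, a candidate update $M$, and a target update $\Delta$, put

$$\pi_M=\operatorname{softmax}\big(K(W_0+M)h\big),\qquad \mathcal L(M)=\mathbb E\,\mathrm{KL}(\pi_\Delta\|\pi_M),\qquad \boxed{\mathcal E_r=\inf_{\operatorname{rank}M\le r}\mathcal L(M).}$$

A *labelled row* consists of the context, the keys, and one attended position $y\sim\pi_\Delta$. We observe $N$ independent labelled rows. The design and $W_0$ involve no labels and are treated as known. The target $\Delta$ is unknown.

Let $\mathsf HE=\mathbb E[GEhh^\top]$ and $\langle E,E'\rangle_Q=\langle E,\mathsf HE'\rangle_F$. Then $\|E\|_Q^2$ is the mean squared score change caused by $E$. We assume that

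$$\|\Delta\|_Q\le1,\qquad \|W_0\|_Q\le A,\qquad \mathbb E\exp\frac{\|G^{1/2}Eh\|_2^2}{A^2\|E\|_Q^2}\le2\quad\text{for all }E\ne0, \tag{1}$$

and that

$$\kappa^{-1}\|E\|_F^2\le\|E\|_Q^2\le\kappa\|E\|_F^2\quad\text{for all }E. \tag{2}$$

Here $A$ is any fixed constant above an absolute threshold. If $G$ and $h$ are independent, whitening by $\mathbb EG$ and $\mathbb Ehh^\top$ preserves rank and gives $\kappa=1$. We call the whitened design *independent*. The *standard design* has $G=I$ and $h\sim N(0,I)$. For $\kappa>1$, condition (2) plays the role of the comparison assumption in Theorem E.1 of Anonymous (2026).

Positive constants $c,C$ may depend on $A$ and $\kappa$ and may change between lines. We write

$$m=\frac N{\sqrt{pd}},\qquad T_r(S)=\min_{\operatorname{rank}M\le r}\|M-S\|_Q^2 .$$

For an independent design, $T_r(S)=\sum_{i>r}\sigma_i(S)^2$. The *sample complexity* of a task is the least $N$ at which some procedure succeeds with probability at least $2/3$ on every admissible instance.

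**Lemma 2.1 (From labels to KL).** *Let $X=\mathsf H^{-1}(k_yh^\top)-W_0$ and $S=\mathbb EX$.*

1. *For every $E$, the variable $\langle X,E\rangle_Q$ has sub-exponential norm at most $C\|E\|_Q$.*
2. *$\|S-\Delta\|_Q\le Cn^{-c}$.*
3. *If $\|M-\Delta\|_Q\le2$, then $|\mathcal L(M)-\tfrac12\|M-\Delta\|_Q^2|\le Cn^{-c}$. Otherwise $\mathcal L(M)\ge2-Cn^{-c}$.*

*Consequently, $\mathcal E_r$ is within $Cn^{-c}$ of both $T_r(\Delta)/2$ and $T_r(S)/2$.*

In particular, the largest possible error is about $1/2$. The proof is in Appendix A.

## 3 Sharp Bounds for Independent Keys and Queries

**Theorem 3.1 (Minimax error of the rank–error curve).** *Suppose $n\ge\sqrt p$, $N\ge d$, and $C\le m\le p$.*

*(a) For every independent design, a polynomial-time estimator satisfies*

$$\boxed{|\widehat{\mathcal E}_r-\mathcal E_r|\le C\left(\frac{\sqrt{r/m}}{\log m}+\frac1{(\log m)^{2/3}}\right)\quad\text{for all }1\le r\le p} \tag{3}$$

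*with probability at least $1-Cm^{-1/3}$.*

*(b) Take the standard design, $W_0=0$, and $Cm\le r\le p/4$. For every estimator there is a target on which, with probability at least $0.4$,*

$$|\widehat{\mathcal E}_r-\mathcal E_r|\ge c\min\left\{1,\frac{\sqrt{r/m}}{\log m}\right\}.$$

Solving both bounds for $m$ gives the sample complexity.

**Corollary 3.2.** *Let $n\ge\sqrt p$, $r\le p/4$, and $C(\log r)^{-2/3}\le\epsilon\le c$. Over independent designs, estimating $\mathcal E_r$ within $\epsilon$ has sample complexity*

$$\boxed{\Theta\left(\frac{r\sqrt{pd}}{\epsilon^2\log^2r}\right),}$$

*provided this quantity is at least $Cd$.*

Thus $N$ rows determine the curve at all ranks $o(m\log^2m)$. Beyond that scale, even a very coarse decision is impossible.

**Theorem 3.3 (Failure beyond the threshold).** *For each $\delta\in(0,1/4)$ there is $C_\delta$ with the following property. Take the standard design, $W_0=0$, $n\ge\sqrt p$, $N\ge d$, and $C_\delta m\log^2(2m)\le r\le p/C_\delta$. Every test between*

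$$\mathcal E_r\le\delta\qquad\text{and}\qquad\mathcal E_{\lfloor r/\delta\rfloor}\ge\tfrac12-\delta$$

*errs with probability at least $0.4$ on some target.*

For comparison, a standard information argument limits training to ranks of order $N/d$.

**Proposition 3.4 (Cost of training).** *Take the standard design and $W_0=0$. For every learned update $\widehat M$, of any rank, some target with $\operatorname{rank}\Delta\le r$ and $\|\Delta\|_F=1$ satisfies*

$$\mathbb E\,\mathcal L(\widehat M)\ge\frac12-\frac{CN}{rd}-Cn^{-c}.$$

When $r\sqrt{pd}/\log^2r\ll N\ll rd$, the learned adapter therefore does essentially no better on this target than the pretrained head. The estimator in (3) nevertheless reports, correctly, that rank $r$ suffices. Appendices A–C prove the results of this section.

## 4 Estimating Spectral Tails from Gradients

The upper bound uses only the mean and the tails of the observations.

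**Theorem 4.1 (Spectral tails of a mean matrix).** *Let $X_1,\dots,X_N\in\mathbb R^{p\times d}$ be i.i.d. with mean $S$, where $\|S\|_F\le1$. Suppose $\langle X_1,E\rangle_F$ has sub-exponential norm $O(\|E\|_F)$ uniformly in $E$. If $N\ge d$ and $C\le m\le p$, then all tails $\sum_{i>r}\sigma_i(S)^2$ can be estimated in polynomial time with the error and probability in (3).*

The estimator has three steps.

1. It projects away the directions whose squared singular values exceed a threshold $b\gtrsim1/m$. There are $O(1/b)$ of them, so the rank-$r$ tail changes by $O(1/(br))$.
2. It estimates the first $L+1$ spectral moments of the remainder without bias, where $L\asymp\log m$.
3. It approximates the tail by a maximum of affine functions of these moments, with error $O(\sqrt{rb}/L)$.

Theorem 4.1 is also informative outside the Gaussian model. For arbitrary keys and an arbitrary target attention function $\pi_*$, let $S=\mathbb E[K^\top(\pi_*-\pi_0)h^\top]$ be the negative gradient at the pretrained head. Expanding the logarithms gives

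$$\mathcal L(M)=\mathcal E_0-\langle S,M\rangle_F+\mathbb E\,\mathrm{KL}(\pi_0\|\pi_M).$$

The last term involves no labels. Suppose it lies between $a_-\|M\|_F^2/2$ and $a_+\|M\|_F^2/2$ whenever $\operatorname{rank}M\le r$ and $\|M\|_F\le2\|S\|_F/a_-$. By convexity, larger updates give no improvement. Optimizing over the remaining updates yields

$$\frac1{2a_+}\sum_{i\le r}\sigma_i(S)^2\le\mathcal E_0-\mathcal E_r\le\frac1{2a_-}\sum_{i\le r}\sigma_i(S)^2 .$$

The gradient spectrum thus determines the benefit of rank $r$ up to the factor $a_+/a_-$.

## 5 Dependent Keys and Queries

In self-attention, the key geometry and the query come from the same input. Then $T_r$ is a weighted low-rank approximation problem with no singular-value formula. Its value is still cheaper to estimate than its solution.

**Theorem 5.1 (Upper bound under dependence).** *Fix $\kappa\ge1$, and let $r\ge1$ and $0<\epsilon<1$. If*

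$$N\ge\max\big\{d,\ C\epsilon^{-2}\log(2/\epsilon)\,r\sqrt{pd}\big\},$$

*then $\mathcal E_0,\dots,\mathcal E_r$ can all be estimated within $\epsilon+Cn^{-c}$ with probability at least $0.9$.*

The quantity $r\sqrt{pd}$ is the geometric mean of the sizes $rp$ and $rd$ of the two LoRA factors. Once the smaller factor is fixed, the best achievable gain is a quadratic functional of $S$. Its estimate has second-order noise $\sqrt{rd}/N$, and searching over the smaller factor multiplies this noise by $\sqrt{rp}$.

**Theorem 5.2 (Dependence removes the logarithmic saving).** *For every $\kappa>1$ there is $c>0$ with the following property. Suppose*

$$1/c\le r\le cp,\qquad d\le N\le c\,r\sqrt{rd},\qquad n\ge r\sqrt{rd}.$$

*For every estimator there are a design and a target satisfying (1)–(2), with $W_0=0$, on which $|\widehat{\mathcal E}_r-\mathcal E_r|>c$ with probability at least $0.4$.*

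The proof stores a tuple of random matrices in the key covariances. The value of $\mathcal E_r$ then records whether a second tuple, hidden in the target, is a common rotation of the first. The data cannot distinguish a rotated copy from an independent one. Appendices D and E contain the proofs.

**Corollary 5.3 (Cost of the whole curve).** *Fix $\kappa>1$ and a sufficiently small $\epsilon>0$. For large $p$, $p\le d\le p^2$, and $n\ge pd$, the sample complexities are as follows, with constants depending on $A,\kappa,\epsilon$.*

| Task | Labelled rows |
|---|---|
| Estimate every $\mathcal E_r$, $r\ge1$, within $\epsilon$; independent designs | $\Theta(p^{3/2}d^{1/2}/\log^2p)$ |
| The same task; all designs satisfying (1)–(2) | $\Theta(p^{3/2}d^{1/2})$ |
| Learn an update with $\mathcal L(\widehat M)\le\epsilon$; either class | $\Theta(pd)$ |

*Proof.* Use Theorems 3.1(a) and 5.1 with $r=p$, and Theorems 3.1(b) and 5.2 with $r$ a small multiple of $p$. For the last line, the sample mean satisfies $\mathbb E\|\bar X-S\|_Q^2\le Cpd/N$. The converse is (4) in Appendix A with $r=p$. ∎

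## 6 Related Work

**LoRA rank selection.** Anonymous (2026) introduce $\mathcal E_r$ and distinguish independent from dependent geometry, at the population level and for a known target. Arunan (2026) proves a training rate of order $rd/N$, up to logarithms, and selects rank through fitted models. Adaptive methods allocate rank using training signals or activations (Zhang et al., 2023; Paischer et al., 2025). None of these estimates the approximation error at ranks that the sample cannot train.

**Estimation without learning.** The optimal error of a linear model can be estimated from fewer samples than its dimension (Verzelen & Gassiat, 2018; Kong & Valiant, 2018). Theorem 5.1 applies that quadratic idea uniformly over column spaces. Polynomial approximation and moment-matching priors are established tools for nonsmooth functionals (Lepski et al., 1999; Cai & Low, 2011).

**Spectrum estimation.** Kong & Valiant (2017) recover covariance spectra from unbiased moments. The singular-value rate of Thépaut & Verzelen (2021) is the additive-noise counterpart of Theorem 3.1 at $r\asymp p$; their polynomial estimators assume an operator-norm bound. Removing large eigenvalues before estimating moments is used for quantum states by Pelecanos et al. (2025). Recent work in that setting gives stronger upper and lower bounds (Pelecanos et al., 2026; Fanizza et al., 2026; Bakshi et al., 2026), for a different observation model.

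**Hidden alignments.** The final step in Appendix E is an orthogonal-group version of second-moment arguments for correlation under a hidden permutation (Wu et al., 2023; Elimelech & Huleihel, 2023).

## 7 Limitations

The sharp results assume conditionally Gaussian keys, bounded score variance, a known design, and $N\ge d$. They do not cover saturated attention. Supervision consists of one sampled attention position per row, and access to full target rows would define a different problem. Constants are not optimized, so the logarithmic gain may be invisible at small ranks. The estimator of Theorem 5.1 takes exponential time. Theorem 5.2 requires long contexts and matches Theorem 5.1 only when $r\asymp p$. At smaller ranks, the dependent sample complexity is determined only within a factor $\log^2r$.

## 8 Conclusion

In this model, a rank requirement can be measured before the adapter can be learned. The saving has two sources. The unequal sizes of the LoRA factors give a polynomial gain that persists under dependence. Independence of keys and queries gives a further factor of order $\log^2r$, and no larger factor is possible.

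## Guide to the Appendix

Appendix A proves the reduction and the training bound. Appendices B and C treat independent designs, and Appendices D and E treat dependent ones. We use Bernstein's inequality, the Hanson–Wright inequality, volumetric nets, and Gaussian singular-value bounds in their standard forms (Vershynin, 2018).

## A Proofs of the Reduction and the Training Bound

*Proof of Lemma 2.1.* Write $k_i=G^{1/2}g_i$ with $g_i$ standard Gaussian. For $a\in\mathbb R^p$, let $s=\operatorname{softmax}((a^\top g_i)_i)$ and $\Phi(a)=\mathbb E\log\sum_ie^{a^\top g_i}$. Gaussian integration by parts gives

$$\nabla\Phi(a)=\mathbb E\sum_is_ig_i=(1-\alpha(a))a,\qquad\alpha(a)=\mathbb E\|s\|_2^2 .$$

By Jensen's inequality, $ns_1\le\exp(a^\top(g_1-\bar g))$. Hence $\alpha(a)\le\min\{1,e^{2\|a\|^2}/n\}$.

Take $a=G^{1/2}Wh$ with $\|W\|_Q\le A+3$. By (1), $\|a\|$ is sub-Gaussian. Splitting on the event $\|a\|^2\le\frac14\log n$ gives $\mathbb E\alpha(a)^4\le Cn^{-c}$. Cauchy–Schwarz then gives $\mathbb E\|\nabla\Phi(a)-a\|^2\le Cn^{-c}$. On this ball, the $Q$-gradient of $F(W)=\mathbb E\Phi(G^{1/2}Wh)$ is therefore within $Cn^{-c}$ of $W$.

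At $W_0+\Delta$ this gradient equals $W_0+S$, which proves part 2. The loss $\mathcal L(M)$ is the Bregman divergence of $F$ between $W_0+M$ and $W_0+\Delta$. Integrating the gradient estimate along the segment proves part 3 within radius 2. Outside that radius, use the convexity of $\mathcal L$ and $\mathcal L(\Delta)=0$.

For part 1, condition on the context and take $W=W_0+\Delta$. The density of $g_y$ relative to $N(0,I)$ is

$$g\mapsto n\,\mathbb E\frac{e^{a^\top g}}{e^{a^\top g}+\sum_{i\ge2}e^{a^\top g_i}} .$$

This function increases with $a^\top g$, and its quotient by $e^{a^\top g}$ decreases. The component of $g_y$ along $a$ is thus stochastically between $N(0,1)$ and $N(\|a\|,1)$. The orthogonal component is an independent standard Gaussian. We can therefore write $g_y=g+ta$ with $g$ standard Gaussian and $0\le t\le1$. For $e=G^{1/2}Eh$,

$$|\langle X+W_0,E\rangle_Q|=|g_y^\top e|\le|g^\top e|+\|a\|\|e\|.$$

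Each term is a product of two sub-Gaussian variables, which proves part 1. ∎

*Proof of Proposition 3.4.* Fill the first $r$ rows of $\Delta$ with independent uniform signs divided by $\sqrt{rd}$, and set the other rows to zero. Comparison with the zero target shows that the mutual information between $\Delta$ and the data is at most $N\max_\Delta\mathcal L(0)\le CN$. The signs are independent, so their individual mutual informations also sum to at most $CN$.

By Pinsker's inequality, the expected squared posterior mean of a sign is at most twice its mutual information. Hence $\mathbb E\|\mathbb E[\Delta\mid\text{data}]\|_F^2\le CN/(rd)$. If $\widetilde M$ is the projection of $\widehat M$ onto the unit Frobenius ball, then

$$\mathbb E\langle\widetilde M,\Delta\rangle_F\le C\sqrt{N/(rd)},\qquad \mathbb E\|\widetilde M-\Delta\|_F^2\ge1-CN/(rd).$$

Since $\|\widetilde M-\Delta\|_F\le\min\{2,\|\widehat M-\Delta\|_F\}$, Lemma 2.1 proves the proposition.

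We also record a version in probability. By Hoeffding's inequality, any Frobenius ball of radius $1/4$ has prior mass at most $e^{-crd}$. Fano's inequality gives

$$\mathbb P\big(\|\widehat M-\Delta\|_F\le1/4\big)\le C(N+1)/(rd). \tag{4}$$

By Lemma 2.1, this event contains $\{\mathcal L(\widehat M)\le\epsilon\}$ when $\epsilon$ is small and $n$ is large. ∎

## B Proof of the Upper Bound under Independence

We work under the assumptions of Theorem 4.1, with $T_r$ denoting the Frobenius tail. Split the sample into three equal parts, discarding any remainder. Write the means of the first two parts as $\bar X_i=S+Z_i$.

For $b>0$, let $P_b$ project onto the eigenvectors of $\frac12(\bar X_1\bar X_2^\top+\bar X_2\bar X_1^\top)$ whose eigenvalues exceed $b/4$. Put $B_b=(I-P_b)S$.

**Lemma B.1 (Removing large directions).** *There is $C_1\ge1$ such that, with probability at least $1-Ce^{-p}$, all $b\ge8C_1/m$ and $r\ge1$ satisfy*

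$$\|B_b\|_{\rm op}^2\le b,\qquad0\le T_r(S)-T_r(B_b)\le\frac{12}{br}.$$

*Proof.* Fix a $d\times p$ matrix $V$ with orthonormal columns. Since $N\ge d$, Bernstein's inequality and a net give $\|Z_iV\|_{\rm op}\le C\sqrt{p/N}$ and $\|Z_i\|_{\rm op}\le C\sqrt{d/N}$, with failure probability at most $Ce^{-p}$.

Apply this with the range of $V$ containing the row space of $S$. Apply it again to $Z_1$, conditionally on $Z_2$, with the range of $V$ containing the row space of $Z_2$. The latter gives $\|Z_1Z_2^\top\|_{\rm op}\le C/m$. Since $p/N\le1/m$, every unit vector $x$ satisfies

$$\big|x^\top\bar X_1\bar X_2^\top x-\|S^\top x\|^2\big|\le C\|S^\top x\|\sqrt{p/N}+C/m\le\tfrac12\|S^\top x\|^2+C_1/m .$$

It follows that $\|S^\top x\|^2\le b$ on the kernel of $P_b$ and $\|S^\top x\|^2\ge b/12$ on its range. Thus $s=\operatorname{rank}P_b\le12/b$.

Projection cannot increase singular values, and $S-B_b$ has rank at most $s$. For $s\le r$, therefore,

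$$T_r(B_b)\le T_r(S)\le T_{r-s}(B_b)\le T_r(B_b)+s/r .$$

The last step holds because the smallest $s$ of the leading $r$ squared singular values sum to at most $s/r$. For $s>r$, the claim follows from $T_r(S)\le1$. ∎

Condition on this event, fix $b$, and write $B=B_b$. Let $f_j(Y)=\operatorname{tr}(YY^\top)^j$, a homogeneous polynomial of degree $q=2j$. Split the third part of the sample into $q$ equal groups. Let $Y_1,\dots,Y_q$ be the group means multiplied on the left by $I-P_b$, and set

$$\widehat f_j=\frac1{2^qq!}\sum_{\varepsilon\in\{\pm1\}^q}\varepsilon_1\cdots\varepsilon_q\,f_j\Big(\sum_i\varepsilon_iY_i\Big).$$

**Lemma B.2 (Moment estimates).** *For $1\le j\le p/12$, we have $\mathbb E\widehat f_j=f_j(B)$ and $\operatorname{Var}\widehat f_j\le C^jb^{2j-2}/m$.*

*Proof.* By polarization, $\widehat f_j$ is the symmetric $q$-linear form of $f_j$ evaluated at $(Y_1,\dots,Y_q)$. It is therefore unbiased. Each $Y_i$ has covariance at most $vI$, where $v=Cq/N$.

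Expand the form in the centered variables $Y_i-B$. Terms involving different subsets of groups are orthogonal. Write $(q)_s=q!/(q-s)!\ge(q/e)^s$ and $t^2=ev/q\le C/N$. With Hilbert–Schmidt norms on derivative tensors,

$$\operatorname{Var}\widehat f_j\le\sum_{s=1}^q\binom qs\frac{v^s\|D^sf_j(B)\|^2}{(q)_s^2}\le\sum_{s=1}^q\frac{t^{2s}\|D^sf_j(B)\|^2}{s!}.$$

Let $\Omega$ have independent standard complex Gaussian entries, and put $Y=B+t\Omega$. The monomials $\Omega^\alpha$ are orthogonal with squared norms $\alpha!$. Taylor expansion therefore gives

$$t^2\,\mathbb E\|\nabla f_j(Y)\|_F^2=\sum_{s=1}^q\frac{t^{2s}\|D^sf_j(B)\|^2}{(s-1)!}\ge\operatorname{Var}\widehat f_j .$$

Here $\nabla f_j(Y)=2j(YY^\top)^{j-1}Y$, and the transpose involves no conjugation.

The real and imaginary parts of $\Omega\Omega^\top$ are each distributed as the symmetric part of $ZZ'^\top$, where $Z,Z'$ are independent real standard Gaussian matrices. Conditioning on $Z'$ shows that $\|ZZ'^\top\|_{\rm op}$ has $L^{4j}$ norm at most $C\sqrt{pd}$. Similarly, $\|B\Omega^\top\|_{\rm op}$ has $L^{4j}$ norm at most $C\sqrt{bp}$. Hence $\|YY^\top\|_{\rm op}$ has $L^{4j}$ norm at most $b+C\sqrt{b/m}+C/m\le Cb$.

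Finally, $\|Y\|_F$ has $L^4$ norm at most $1+Ct\sqrt{pd}$. Cauchy–Schwarz gives

$$\operatorname{Var}\widehat f_j\le Cj^2(Cb)^{2j-2}(N^{-1}+m^{-2})\le C^jb^{2j-2}/m.\qquad∎$$

**Lemma B.3 (Tails from moments).** *For $r,L\ge1$ and $b>0$, there are a finite set $\mathcal T$ and coefficients with $\sum_{j=0}^L|c_j(\tau)|\le C^L$ such that*

$$\Big|T_r(B)-\max_{\tau\in\mathcal T}\Big\{\sum_{j=0}^Lc_j(\tau)b^{-j}f_{j+1}(B)-r\tau\Big\}\Big|\le\frac{C\sqrt{rb}}L$$

*whenever $\|B\|_F\le1$ and $\|B\|_{\rm op}^2\le b$.*

*Proof.* Let $\varphi(t)=\sum_i\min\{\sigma_i(B)^2,t\}$. Then $\varphi(t)-rt\le T_r(B)$, with equality at $t=\sigma_{r+1}(B)^2\le1/r$.

Put $\eta=\sqrt{b/r}/L$ and $\mathcal T=\eta\mathbb Z\cap[0,1/r]$. Let $\bar\varphi(\tau)$ be the average of $\varphi$ over $[\tau+\eta,\tau+2\eta]$. Since $\varphi$ is nondecreasing,

$$T_r(B)\le\max_{\tau\in\mathcal T}\{\bar\varphi(\tau)-r\tau\}\le T_r(B)+2r\eta .$$

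We have $\bar\varphi(\tau)=\sum_i\sigma_i^2g_\tau(\sigma_i)$, where

$$g_\tau(x)=\frac1\eta\int_{\tau+\eta}^{\tau+2\eta}\min\{1,t/x^2\}\,dt .$$

This function is even, takes values in $[0,1]$, and is constant for $x^2\le\tau+\eta$. Its derivative is continuous, and for $x^2>\tau+\eta$ differentiation gives $|g_\tau''|\le6/x^2+4/\eta\le10/\eta$ almost everywhere.

Jackson's theorem states that a function on $[-1,1]$ with $\Lambda$-Lipschitz derivative is uniformly within $C\Lambda/L^2$ of a polynomial of degree at most $2L$ (DeVore & Lorentz, 1993). After rescaling and symmetrizing, we obtain $\sum_{j\le L}c_j(\tau)(x^2/b)^j$ within $Cb/(\eta L^2)$ of $g_\tau$ on $[-\sqrt b,\sqrt b]$. We may assume that this polynomial is bounded by 2, since otherwise zero is a better approximation. Its Chebyshev expansion then gives $\sum_j|c_j(\tau)|\le C^L$.

Because $\sum_i\sigma_i^2\le1$, the total error is at most $2r\eta+Cb/(\eta L^2)\le C\sqrt{rb}/L$. ∎

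*Proof of Theorems 4.1 and 3.1(a).* Take $L=\lfloor c\log m\rfloor$. For each $r$, round $\max\{8C_1/m,L^{2/3}/r\}$ up to a power of two and call the result $b$. Only $O(\log m)$ values of $b$ occur. Substitute $\widehat f_{j+1}$ for $f_{j+1}(B_b)$ in Lemma B.3.

By Lemma B.2 and Chebyshev's inequality, all errors $b^{-j}|\widehat f_{j+1}-f_{j+1}(B_b)|$ are at most $C^Lm^{-1/4}$, except with probability $C(\log m)^2/\sqrt m$. For small $c$, they contribute at most $m^{-1/8}$ to the estimate. The total error is at most

$$\frac{12}{br}+\frac{C\sqrt{rb}}L+m^{-1/8}\le C\Big(\frac{\sqrt{r/m}}L+L^{-2/3}\Big).$$

Each polarization has at most $4^{L+1}=\operatorname{poly}(m)$ terms, so the running time is polynomial.

For Theorem 3.1(a), apply this estimator to $X/2$ from Lemma 2.1 and rescale. The additional error $Cn^{-c}$ is absorbed because $n\ge\sqrt m$. ∎

## C Proofs of the Lower Bounds under Independence

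Use the standard design with $W_0=0$, and let $c_0$ be a small absolute constant. Softmax has complex poles, so we apply Cauchy's estimate to Taylor polynomials of the one-row likelihood rather than to the likelihood itself.

Fix an integer $L\ge2$ and $R>0$ with $RL\le c_0$. Let $W$ satisfy $\|W\|_{\rm op}\le R$ and $\|W\|_F^2\le2$. Take unit vectors $u\perp\operatorname{col}(W)$ and $v\perp\operatorname{row}(W)$, and put

$$z=KWh,\qquad\xi=Ku,\qquad\zeta=v^\top h,\qquad w(\theta)=n\operatorname{softmax}(z+\theta\zeta\xi).$$

Under the row law $\mathbb P_W$ with target $W$, the pair $(\xi,\zeta)$ is standard Gaussian and independent of $(z,y)$. The likelihood ratio of the target $W+\theta uv^\top$ is $\ell(\theta)=w_y(\theta)/w_y(0)$.

**Lemma C.1 (One row).** *For real $|\theta|\le R$ and complex $|s|\le2R$, let $P_s=\sum_{j=0}^L\ell^{(j)}(\theta)s^j/j!$. Then $\mathbb EP_s=1$, and in $L^2(\mathbb P_W)$,*

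$$\|\ell'(0)\|\le C,\qquad\|P_s-1-(\theta+s)\ell'(0)\|\le CR^2,\qquad\|\mathbb E_\xi P_s-1\|\le CR^2/n .$$

*Proof.* The identity $\sum_iw_i(\theta)=n$ gives $\mathbb EP_s=1$.

By Jensen's inequality, $w_i(\theta)$ is at most the exponential of the $i$-th centered score. Given $h$, that score is Gaussian with variance at most $\|(W+\theta uv^\top)h\|^2$. The matrix here has operator norm at most $c_0$ and bounded Frobenius norm. For small $c_0$, it follows that $\|w_i(\theta)\|_{48}\le C$. Likewise $\|1/w_1(0)\|_2\le\|e^{z_2-z_1}\|_2\le C$. For any family $(F_i)$ that is equivariant under permutations of the keys, therefore,

$$\mathbb E|F_y/w_y(0)|^2=\mathbb E\big[|F_1|^2/w_1(0)\big]\le C\|F_1\|_4^2 . \tag{5}$$

Put $x=\zeta\xi$ and $w=w(\theta)$, and let $\operatorname{av}$ denote the average over keys. Then

$$w_1(\theta+s)=\frac{w_1e^{sx_1}}{\operatorname{av}_l\,w_le^{sx_l}} .$$

Fix $j\ge1$ and put $\beta=(\operatorname{av}_lw_l|x_l|^j)^{1/j}$. The denominator has constant term 1, and its coefficient of order $i\le j$ is at most $\beta^i$ in absolute value. The corresponding coefficient of its reciprocal is at most $(2\beta)^i$. Hence

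$$|w_1^{(j)}(\theta)|/j!\le w_1(|x_1|+2\beta)^j\le3^jw_1\big(|x_1|^j+\operatorname{av}_lw_l|x_l|^j\big).$$

Each $x_l$ is sub-exponential, so Hölder's inequality gives

$$\|w_1^{(j)}(\theta)/j!\|_{16}\le(Cj)^j. \tag{6}$$

Since $RL\le c_0$, we have $\sum_{j=2}^L(2CRj)^j\le C'R^2$. Taylor's theorem at zero, applied to $\ell$ and $\ell'$, now proves the first two bounds using (5) and (6).

For the third bound, direct differentiation shows that the Laplacian of $\pi_1$, where $\pi=\operatorname{softmax}(z)$, equals $2\pi_1(\|\pi\|_2^2-\pi_1)$. Integration by parts in $\xi$ therefore gives

$$\frac d{d\theta}\mathbb E_\xi w_1(\theta)=\frac{2\theta\zeta^2}n\,\mathbb E_\xi\big[w_1(\operatorname{av}_lw_l^2-w_1)\big].$$

Let $H(\theta)=\mathbb E_\xi w_1(\theta)-w_1(0)$. This identity, Leibniz's rule, and (6) imply

$$\|H(\theta)\|_4\le\frac{CR^2}n,\qquad\|H'(\theta)\|_4\le\frac{CR}n,\qquad\frac{\|H^{(j)}(\theta)\|_4}{j!}\le\frac{(Cj)^j}n\quad(j\ge2).$$

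Sum the Taylor polynomial and apply (5). ∎

**Proposition C.2 (Indistinguishable spectra).** *Suppose $n\ge\sqrt p$, $N\ge d$, $J\le p/2$, $R^2\le c_0/m$, and $RL\le c_0$. Let $\mu_0,\mu_1$ be laws on $[-R,R]$ with equal moments through order $L$ and second moment at most $1/J$. Draw*

$$\Delta=\sum_{j=1}^J\theta_ju_jv_j^\top,$$

*where $(u_j)$ and $(v_j)$ are independent uniform orthonormal frames and the $\theta_j$ are i.i.d. from $\mu_0$ or from $\mu_1$. The two resulting laws of $N$ labelled rows are within $CJ2^{-L}$ in total variation.*

*Proof.* Change the law of one $\theta_j$ at a time. Condition on the other triples $(\theta_i,u_i,v_i)$, and let $W$ be their contribution to $\Delta$. By Chernoff's bound, $\|W\|_F^2\le2$ except with probability $e^{-1/(3R^2)}\le2^{-L}$. The remaining vectors $u,v$ are independent and uniform on unit spheres in orthogonal complements of dimensions at least $p/2$ and $d/2$.

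Let $(u',v')$ be an independent copy, and put $\rho_u=u^\top u'$ and $\rho_v=v^\top v'$. Decompose $P_s-1$ into Hermite components $P_{ab}$ of degree $a$ in $\xi$ and degree $b$ in $\zeta$. Then

$$\langle P_s^{u,v},P_s^{u',v'}\rangle=1+\sum_{a,b}\rho_u^a\rho_v^b\|P_{ab}\|^2 .$$

Only even $a+b$ occur, because $P_s$ is unchanged when $(\xi,\zeta)$ changes sign. Also, $\ell'(0)$ has bidegree $(1,1)$. Apply Lemma C.1 separately to the terms with $a,b\ge1$, those with $a\ge2$ and $b=0$, and those with $a=0$. This gives

$$|\langle P_s^{u,v},P_s^{u',v'}\rangle|\le1+C\big(R^2|\rho_u\rho_v|+R^4\rho_u^2+R^4/n^2\big).$$

The assumptions imply $NR^2\le c_0\sqrt{pd}$ and $NR^4\le c_0^2p\le c_0^2n^2$. Taking the product over rows,

$$\Big\|\mathbb E_{u,v}\prod_{i=1}^NP_s^{u,v}(\text{row }i)\Big\|_2^2\le\mathbb E\exp\big(Cc_0(p\rho_u^2+d\rho_v^2+1)\big)\le C. \tag{7}$$

The last step uses the sub-Gaussian tails of $\sqrt p\,\rho_u$ and $\sqrt d\,\rho_v$.

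Let $F(\theta)=\mathbb E_{u,v}\prod_i\ell_i(\theta)$ be the mixture likelihood ratio. Then $F^{(L)}(\theta)/L!$ is the coefficient of $s^L$ in the polynomial inside the norm in (7). Cauchy's formula on $|s|=2R$ bounds its $L^2$ norm by $C(2R)^{-L}$, uniformly for $|\theta|\le R$.

By Taylor's theorem, $F$ is within $C2^{-L}$ in $L^2$ of a polynomial in $\theta$ of degree $L-1$, uniformly on $[-R,R]$. That polynomial has the same integral under $\mu_0$ and $\mu_1$. Each of the $J$ replacements therefore costs at most $C2^{-L}$ in total variation. ∎

Both applications use the following observation. If the characteristic functions of $V_0$ and $V_1$ agree on $[-1,1]$, then the variables

$$\theta=R\sin(x_0+V_i/L),\qquad i=0,1, \tag{8}$$

have equal moments through order $L$. Indeed, $\theta^j$ is a combination of frequencies of size at most $j/L$. We take $L=\lceil2\log_2J\rceil$, so that Proposition C.2 gives distance $O(1/J)$.

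*Proof of Theorem 3.1(b).* Choose a nonzero real even Schwartz function $g$ whose Fourier transform is nonnegative and vanishes on $[-1,1]$. Its positive and negative parts have equal mass. Normalize them to obtain the densities of $V_0$ and $V_1$.

These variables are symmetric and have all moments. Their characteristic functions agree on $[-1,1]$, and the difference of these functions is nonnegative and not identically zero. The identity $\mathbb E|V|=\frac2\pi\int_0^\infty(1-\mathbb E\cos tV)t^{-2}dt$ shows that $\mathbb E|V_0|\ne\mathbb E|V_1|$.

Take $J=2r$ and, for a small constant $\eta_0$, set

$$R=\min\{\sqrt{c_0/m},\ \eta_0L/\sqrt r\},\qquad\eta=R\sqrt r/L .$$

For $r\ge Cm$, we have $R\ge r^{-1/2}$ and $RL\le c_0$. Choose $x_0\in(0,\pi/6]$ with $R\sin x_0=1/(2\sqrt r)$. Taylor expansion of (8) gives

$$\big|r\theta^2-\tfrac14-\eta V_i\cos x_0\big|\le\eta^2V_i^2 .$$

For small $\eta_0$, this implies $J\mathbb E\theta^2\le1$, and $\|\Delta\|_F\le1$ with probability tending to one as $r\to\infty$.

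The tail $T_r(\Delta)$ is the sum of the $r$ smallest values $\theta_j^2$. The mean of the lower half of $2r$ copies of $V_i$ tends in probability to $-\mathbb E|V_i|$. Under prior $i$, therefore,

$$T_r(\Delta)=\tfrac14-\eta\cos x_0\,\big(\mathbb E|V_i|+o(1)\big)+O(\eta^2)$$

with probability tending to one. For small $\eta_0$, the two ranges are $c\eta$ apart. Since $\eta\ge1/L$ and $n\ge\sqrt r$, Lemma 2.1 transfers this gap to $\mathcal E_r$.

By Proposition C.2, the data laws are $o(1)$ apart. Every estimator thus errs by $c\eta$ with probability at least $0.4$ on some admissible target. Finally, $\eta\ge c\min\{1,\sqrt{r/m}/\log r\}$. If $r\le m^2$, then $\log r\le2\log m$. If $r>m^2$, this minimum is bounded below by a constant. ∎

*Proof of Theorem 3.3.* Put $q=\delta^2/20$, and let $a\in(0,1)$ be small. Let $Y_0$ equal $\pm a$ with probability $q/2$ each, and zero otherwise. Let $Y_1=\pm a\sqrt q$ with equal probabilities. Their first three moments agree.

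Choose an even Schwartz function $\phi$ whose Fourier transform equals 1 on $[-1,1]$, and put

$$g(x)=\mathbb E\phi(x-Y_0)-\mathbb E\phi(x-Y_1).$$

Then $\int g=0$, and a fourth-order Taylor expansion gives $\int(1+x^2)|g|\le Cqa^4$.

Define $V_0$ and $V_1$ by normalizing the measures $\operatorname{law}(Y_0)+g_-dx$ and $\operatorname{law}(Y_1)+g_+dx$, which have equal mass. Their characteristic functions agree on $[-1,1]$. For small $a$, their common second moment $v$ is at least $qa^2/2$, and each continuous part contributes at most $\delta v/8$ to it.

Use (8) with

$$x_0=0,\qquad J=\lfloor r/(2q)\rfloor,\qquad R^2=(1-\delta/2)\frac{L^2}{Jv}.$$

For large $C_\delta$, all hypotheses of Proposition C.2 hold. With probability tending to one, $\|\Delta\|_F^2=1-\delta/2+o(1)$, and draws from the continuous part contribute at most $\delta/4$ to it.

Under the first prior, with probability tending to one, at most $r$ draws are nonzero atoms. Hence $T_r(\Delta)\le\delta/4$.

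Under the second prior, each atom has $\theta^2\le2/J$. Any $\lfloor r/\delta\rfloor$ draws therefore contribute at most $\delta/4+2r/(\delta J)\le\delta/2$. Hence $T_{\lfloor r/\delta\rfloor}(\Delta)\ge1-\delta-o(1)$.

Lemma 2.1 and Proposition C.2 complete the proof. ∎

## D Proof of the Upper Bound under Dependence

*Proof of Theorem 5.1.* Norms and inner products without subscripts refer to $Q$. For a subspace $U\subseteq\mathbb R^p$, let $\Pi_U$ be the $Q$-orthogonal projection onto the matrices whose columns lie in $U$. Then

$$T_j(S)=\|S\|^2-\max_{\dim U=j}\|\Pi_US\|^2 .$$

For each $j\le r$, choose an $(\epsilon/\kappa)$-net $\mathcal N_j$ of the $j$-dimensional subspaces, measuring distance by the operator norm of their Euclidean projections. The nets can be chosen with total size at most $e^{Crp\lambda}$, where $\lambda=\log(2/\epsilon)$. By (2), projecting the columns of $\Pi_US$ onto the nearest net subspace moves it by at most $\epsilon\|S\|$. Restricting the maximum to $\mathcal N_j$ therefore changes $T_j(S)$ by at most $C\epsilon$.

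Let $\bar X_i=S+Z_i$ be the means of the two halves of the sample, and set

$$\widehat T_j=\langle\bar X_1,\bar X_2\rangle-\max_{U\in\mathcal N_j}\langle\bar X_1,\Pi_U\bar X_2\rangle .$$

The first term has mean $\|S\|^2$ and variance at most $C(1/N+pd/N^2)$. For the second term,

$$\langle\bar X_1,\Pi_U\bar X_2\rangle-\|\Pi_US\|^2=\langle Z_1+Z_2,\Pi_US\rangle+\langle Z_1,\Pi_UZ_2\rangle . \tag{9}$$

Lemma 2.1, Bernstein's inequality, and $N\ge d$ give $\|\mathsf HZ_2\|_{\rm op}\le C\sqrt{d/N}$ with probability at least $0.99$. A matrix of rank at most $r$ and unit $Q$-norm has nuclear norm at most $\sqrt{\kappa r}$. By duality, $\|\Pi_UZ_2\|\le C\sqrt{rd/N}$ for every $U$ of dimension at most $r$.

Apply Bernstein's inequality to each term in (9), conditioning on $Z_2$ for the last one, and take a union bound over the nets. With probability at least $0.95$, all these errors are at most

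$$C\sqrt{\frac{rp\lambda}N}\left(1+\sqrt{\frac{rd}N}\right)\le C\epsilon .$$

Chebyshev's inequality controls the first term of $\widehat T_j$. Set $\widehat{\mathcal E}_j=\widehat T_j/2$, apply Lemma 2.1, and rescale $\epsilon$. ∎

## E Proof of the Lower Bound under Dependence

*Proof of Theorem 5.2.* We choose a large absolute integer $J$, then a small $\delta=\delta(\kappa)$, and finally the constant $c$ in the theorem. Terms $o(1)$ vanish as $r\to\infty$.

**The design.** We use the first $2r$ key coordinates, written $\mathbb R^r\oplus\mathbb R^r$. On the remaining coordinates, $G$ is the identity and the target is zero. Zeroing those rows of a candidate increases neither its rank nor its $Q$-error, so we ignore them.

Split $\mathbb R^d$ into $J$ blocks of dimension $d'=\lfloor d/(J+2)\rfloor$ and two further blocks of dimension at least $d'$. A context picks a block $i$ uniformly, draws $h\sim N(0,(J+2)I)$ on that block, and sets $G=R_i^2$. If $E_i$ denotes the $i$-th column block of $E$, then

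$$\|E\|_Q^2=\sum_i\|R_iE_i\|_F^2 .$$

For $i\le J$, draw independent $r\times d'$ standard Gaussian matrices $\Xi_i$, and put

$$\Theta_i=\frac{\Xi_i\Xi_i^\top-d'I}{\sqrt{rd'}},\qquad F_i=\frac12\Big(I+\frac{\Theta_i}5\Big).$$

Gaussian singular-value bounds and Chebyshev's inequality show that, with probability $1-o(1)$,

$$\|\Theta_i\|_{\rm op}\le5,\qquad\operatorname{tr}\Theta_i=o(r),\qquad\|\Theta_i\|_F^2=(1+o(1))r .$$

In particular, $0\preceq F_i\preceq I$. On exceptional events of probability $o(1)$, define the instance arbitrarily.

Let $a=\kappa^{-1/2}$ and $\gamma=(1+a^2)^{-1}-1/2>0$. Define $aI\preceq B_i\preceq I$ by $(I+B_i^2)^{-1}=I/2+\gamma F_i$, and set

$$R_i=I\oplus B_i\ \ (i\le J),\qquad R_{J+1}=I\oplus aI,\qquad R_{J+2}=aI\oplus I .$$

This design satisfies (2), and it satisfies the tail condition in (1) with $A=2\sqrt{J+2}$.

**The targets.** Under the *aligned* prior, let $\widetilde\Xi_i=O_*\Xi_iO_i$, where $O_*,O_1,\dots,O_J$ are independent Haar orthogonal matrices. Under the *null* prior, let the $\widetilde\Xi_i$ be fresh Gaussian matrices. Define $\widetilde\Theta_i$ and $\widetilde F_i$ from them as above.

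We specify the target through $D_i=R_i\Delta_i$. With independent $r\times d'$ standard Gaussian matrices $\Gamma_i$, let

$$D_i=\sqrt{\frac\delta{Jrd'}}\begin{pmatrix}\widetilde F_i^{1/2}\Gamma_i\\0\end{pmatrix}\qquad(i\le J).$$

The last two blocks are fixed, with $D_{J+1}D_{J+1}^\top=(I\oplus0)/(4r)$ and $D_{J+2}D_{J+2}^\top=(0\oplus I)/(4r)$.

With probability $1-o(1)$, the upper left block of $D_iD_i^\top$ is

$$\frac\delta{Jr}\big(\widetilde F_i+O(\sqrt{r/d'})\big)\qquad(i\le J), \tag{10}$$

with the error measured in operator norm. Hence $\|\Delta\|_Q^2\le1/2+C\delta\le1$.

**The gap in approximation error.** Let $P_U$ denote Euclidean projection. Optimizing each column block for a fixed column space gives

$$T_r(\Delta)=\sum_i\|D_i\|_F^2-\max_{\dim U=r}\sum_i\|P_{R_iU}D_i\|_F^2 .$$

By the cosine–sine decomposition, $U$ has an orthonormal basis $(x_j\cos\phi_j,\ x_j'\sin\phi_j)$. Here $(x_j)$ and $(x_j')$ are orthonormal bases of $\mathbb R^r$, and $\phi_j\in[0,\pi/2]$. The two fixed blocks contribute

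$$\frac1{4r}\sum_j\big[\psi(\cos^2\phi_j)+\psi(\sin^2\phi_j)\big],\qquad\psi(x)=\frac x{a^2+(1-a^2)x}.$$

Since $\psi$ is strongly concave, this is at most $\psi(1/2)/2-c\omega^2$, where $\omega^2=r^{-1}\sum_j(\phi_j-\pi/4)^2$.

Setting every angle to $\pi/4$ produces a subspace $U^\circ=\{(Ox,x):x\in\mathbb R^r\}$ with $O$ orthogonal. Since $R_i$ has condition number at most $1/a$,

$$\|P_{R_iU}-P_{R_iU^\circ}\|_F\le a^{-1}\|P_U-P_{U^\circ}\|_F\le C\sqrt r\,\omega .$$

By (10), the first $J$ contributions change by at most $C\delta\omega$ in total. Restricting the maximum to subspaces of the form $U^\circ$ thus loses at most $\sup_\omega(C\delta\omega-c\omega^2)=O(\delta^2)$.

For $i\le J$, the upper left block of $P_{R_iU^\circ}$ is $O(I+B_i^2)^{-1}O^\top=I/2+\gamma OF_iO^\top$. Combining this with (10) gives

$$T_r(\Delta)=\tau-\frac{\gamma\delta}{100}\mathcal V+O\big(\delta^2+\delta\sqrt{r/d'}\big)+o(1),\qquad\mathcal V=\max_O\frac1{Jr}\sum_{i=1}^J\operatorname{tr}\big(O\Theta_iO^\top\widetilde\Theta_i\big),$$

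where $\tau$ is the same constant under both priors.

Under the aligned prior, $O=O_*$ gives $\mathcal V\ge1-o(1)$.

Under the null prior, fix $O$ and condition on the $\Theta_i$. The sum in $\mathcal V$ is a centered Gaussian quadratic form. Its matrix has squared Frobenius norm at most $25J$ and operator norm at most $5/r$. By Hanson–Wright, the sum exceeds $Jr/4$ with probability at most $2e^{-cJr^2}$. The orthogonal group has a $1/400$-net in operator norm of size $C^{r^2}$, and passing to this net changes $\mathcal V$ by at most $1/8$. These constants are absolute, so a large absolute $J$ gives $\mathcal V\le3/8$ with probability $1-o(1)$.

Take $\delta$ and $r/d'$ small in terms of $\kappa$. By Lemma 2.1, the values of $\mathcal E_r$ under the two priors then lie, with probability $1-o(1)$, in intervals a positive constant apart.

**Reduction to a Gaussian observation.** It remains to compare the joint laws of $(\Xi,\text{data})$, since $\Xi=(\Xi_i)$ determines the design.

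For a row in block $i$, write $k_l=R_ig_l$ and $x=D_ih$. Replace the row by one in which $y$ is uniform, $g_y\sim N(x,I)$, and the other $g_l$ are standard Gaussian. With $Z=n^{-1}\sum_le^{x^\top g_l-\|x\|^2/2}$, the squared Hellinger distance between the two row laws is at most

$$\mathbb E(\sqrt Z-1)^2\le\mathbb E(Z-1)^2\le\mathbb Ee^{\|x\|^2}/n\le C/n .$$

The last bound holds because the covariance of $x$ in each block has bounded trace and operator norm $O(1/r)$. Replacing all rows costs at most $C\sqrt{N/n}$ in total variation.

After this replacement, only the upper halves of the vectors $g_y$ in blocks $i\le J$ carry information about the target. Condition on the queries and integrate out $\Gamma_i$. In the right singular basis of the block's query matrix, these vectors become independent columns with laws $N(0,I+\lambda_j\widetilde F_i)$. At most $d'$ of the $\lambda_j$ are nonzero. Since $N\ge d$, they all satisfy $\lambda_j\le CN/(rd)$ with probability $1-o(1)$.

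Put $s_j=\lambda_j\sqrt{d'/r}/10$, so that $s_j\le s:=CN/(r\sqrt{rd})$. We may assume that $s$ is small. By the definition of $\widetilde F_i$,

$$I+\lambda_j\widetilde F_i=(1+\lambda_j/2-s_j)I+(s_j/d')\,\widetilde\Xi_i\widetilde\Xi_i^\top .$$

Column $j$ can therefore be generated as $\sqrt{s_j/d'}\,\widetilde\Xi_i\nu_j$ plus isotropic Gaussian noise of variance at least $1/2$, where the $\nu_j\sim N(0,I_{d'})$ are independent.

Reveal the $\nu_j$ for which $\lambda_j\ne0$. Their matrix has norm at most $3\sqrt{d'}$ with probability $1-o(1)$. After rescaling columns, the observation is $\widetilde\Xi_iV_i$ plus standard Gaussian noise, where $V_i$ is known and $\|V_i\|_{\rm op}^2\le\rho^2:=18s$. This observation can be simulated from

$$Y_i=\rho\,\widetilde\Xi_i+\sqrt{1-\rho^2}\,Z_i,$$

with $Z_i$ standard Gaussian, by multiplying on the right by $V_i/\rho$ and adding independent noise. It therefore suffices to compare the two laws of $(\Xi,Y)$.

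**Counting invariants.** Under the null prior, $\Xi$ and $Y$ are independent standard Gaussian tuples. Under the aligned prior with fixed rotations, Mehler's formula gives the likelihood ratio

$$\sum_{j\ge0}\rho^j\sum_ee(\widetilde\Xi)\,e(Y),$$

where $e$ ranges over an orthonormal basis of the Hermite polynomials of degree $j$. Averaging over the rotations projects onto the polynomials invariant under $\mathrm O(r)\times\mathrm O(d')^J$. Hence

$$\chi^2(\text{aligned}\,\|\,\text{null})=\sum_{j\ge1}\rho^{2j}I_j ,$$

where $I_j$ is the dimension of the invariant homogeneous polynomials of degree $j$.

The first fundamental theorem for orthogonal groups states that invariant tensors are spanned by complete pairings of indices (Weyl, 1939). Thus $I_j=0$ for odd $j$. In degree $2j$, the invariants are spanned by products of traces of words in the $J$ matrices $\Xi_i\Xi_i^\top$, of total length $j$. Such a product is specified by a word of length $j$ and a set of cut positions, so $I_{2j}\le(2J)^j$. Therefore

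$$\chi^2(\text{aligned}\,\|\,\text{null})\le\sum_{j\ge1}(2J\rho^4)^j .$$

When $N\le c\,r\sqrt{rd}$ with $c$ small, both this sum and $N/n$ are as small as desired. The joint laws of the design and the data are then within $0.1$ in total variation, while their values of $\mathcal E_r$ are separated by a constant with probability $1-o(1)$. Any estimator must therefore err by a constant with probability at least $0.4$ on some admissible instance. ∎
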